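# The Best Rate of Bregman Primal-Dual Splitting over All Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of entropies can improve the Bregman primal-dual algorithm. Fix a linear coupling between reflexive Banach spaces and two bounded closed convex sets, and consider all saddle point problems with this coupling whose proximal terms have their domains in these sets. We minimize the worst-case duality gap after $N$ iterations over all entropies, constant step sizes, initial points and outputs computed from the iterates. Up to absolute constants, the optimal value is the largest expected coupling between the increments of two $N$-step martingales in the two sets. The same holds for ergodic averages with nondecreasing step sizes if one bounded unbiased error is allowed.

For the identity coupling on unit balls, the best rate in an infinite-dimensional $L^r$ space, $1<r<\infty$, is $N^{-1/2-1/\max(r,r')}$. For this coupling, the rate $O(1/N)$ is attainable exactly in spaces isomorphic to a Hilbert space. In every other reflexive space, each choice of entropies and constant step sizes cycles on some problem. We also show that, on convex sets, the step size condition of Silveti-Falls, Molinari and Fadili amounts to strong convexity for suitable seminorms. Finally, we compute the best rates for a total variation coupling and a Wasserstein coupling.

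**Key words.** Bregman divergence; primal-dual splitting; lower bounds; martingales; type and cotype; Banach space.

**AMS subject classifications.** 65K10, 90C25, 90C60, 46B09.

## 1 Introduction

### 1.1 Problem Statement and Algorithm

We consider the saddle point problem
$$\min_{x\in\mathcal X_p}\max_{\mu\in\mathcal X_d}\ \mathcal L(x,\mu):=g(x)+\langle Tx,\mu\rangle-l^*(\mu)$$
under the following standing hypotheses.

- **(H1)** $\mathcal X_p,\mathcal X_d$ are real reflexive Banach spaces, $T:\mathcal X_p\to\mathcal X_d^*$ is linear and continuous, and $K_p\subset\mathcal X_p$, $K_d\subset\mathcal X_d$ are nonempty, bounded, closed and convex.
- **(H2)** $g$ and $l^*$ are proper, convex and lower semicontinuous, with $\operatorname{dom}g\subset K_p$ and $\operatorname{dom}l^*\subset K_d$.

The data in (H1) are fixed, and a *problem* is a pair $(g,l^*)$ satisfying (H2). Its duality gap is
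$$\mathcal G(x,\mu):=\sup\{\mathcal L(x,\mu')-\mathcal L(x',\mu):\ x'\in\operatorname{dom}g,\ \mu'\in\operatorname{dom}l^*\}$$
on $\operatorname{dom}g\times\operatorname{dom}l^*$, and $+\infty$ elsewhere.

Let $\phi_p,\phi_d$ be convex functions, called entropies. Their Bregman divergences are $D_p(x,y)=\phi_p(x)-\phi_p(y)-\langle\nabla\phi_p(y),x-y\rangle$ and the analogous $D_d$.

> **Algorithm 1.** For $k=0,1,\dots$
> $$\begin{aligned}x_{k+1}&=\operatorname*{argmin}_x\Big\{g(x)+\langle\delta_k,x\rangle+\langle Tx,\mu_k\rangle+\tfrac1{\lambda_k}D_p(x,x_k)\Big\},\\ \mu_{k+1}&=\operatorname*{argmin}_\mu\Big\{l^*(\mu)-\langle T(2x_{k+1}-x_k),\mu\rangle+\tfrac1{\nu_k}D_d(\mu,\mu_k)\Big\}.\end{aligned}$$

The errors $\delta_k\in\mathcal X_p^*$ are zero unless stated otherwise. This is the algorithm of Silveti-Falls, Molinari and Fadili [19] without its smooth terms. Lower bounds for this case therefore apply to their larger class of problems.

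The ergodic rate $O(1/N)$ is proved in [19] without assuming strongly convex entropies. The key hypothesis is their condition (A3). For constant step sizes and no smooth terms, its weakest form is
$$\langle T(x-x'),\mu-\mu'\rangle\le\tfrac1\lambda D_p(x,x')+\tfrac1\nu D_d(\mu,\mu').\tag{1}$$
The authors point out that well-chosen entropies can greatly reduce the constant in the rate. We ask what the best entropies achieve, whether or not they satisfy (1).

### 1.2 Contribution and Prior Work

Let $\mathcal E_N$ be the best worst-case gap of Algorithm 1 after $N$ iterations. Here we optimize over entropies, constant step sizes, initial points and outputs computed from the iterates. Our main result, Theorem 4.1, is
$$\frac{\Gamma_N}{560}\le\mathcal E_N\le60\,\Gamma_N,\qquad\Gamma_N:=\sup\mathbb E|\langle TU,V\rangle|.$$
In this supremum, $U$ is the increment at a uniformly random time of an $N$-step martingale in $K_p$, the vector $V$ is such an increment in $K_d$, and their joint law is arbitrary. We also prove the following.

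- The same quantity governs ergodic averages with nondecreasing step sizes when one bounded unbiased error is allowed (Theorem 4.2). The constant-step lower bound extends to mirror prox and related schemes (Proposition 4.3).
- For the identity coupling on unit balls, the best constant in an $O(1/N)$ bound lies, up to absolute factors, between the distance of the space to a Hilbert space and the square root of that distance. Both extremes occur. We also find the exact order of $\mathcal E_N$ in $L^r$ (Theorem 4.4).
- For the identity coupling on a reflexive space not isomorphic to a Hilbert space, no entropies and constant step sizes make the algorithm converge on all problems (Corollary 4.5).
- On convex sets, (1) is equivalent to the classical strong convexity and step size conditions for some pair of seminorms, with no loss in the constants (Proposition 3.1).

Algorithm 1 originates with Chambolle and Pock [4], who treated strongly convex entropies in [5]. Hohage and Homann [8] proved $O(1/N)$ when both variables lie in smooth 2-convex Banach spaces. A recent variant in reflexive spaces appears in [13]. These works give sufficient conditions. Lower bounds of order $1/N$ are known for broad classes of Euclidean methods [15, 22]. In $\ell^\infty$ geometry, strongly convex regularizers must have large range [18], and area convexity [17, 10] avoids this obstacle with a regularizer that mixes the two variables. A bound on the range restricts the standard analysis, but does not bound the error of the iterates for other entropies. We know of no earlier characterization of the best rate over all entropies.

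The closest results concern online linear optimization. Srebro, Sridharan and Tewari [20] showed that some mirror map is always nearly optimal there, and Gatmiry, Schneider and Jegelka [7] removed a logarithmic loss. In that setting the losses prescribe the norm of strong convexity. Here two geometries must be chosen together, and we separate them by transport duality.

We build convex functions from martingale inequalities by the method of Pisier [16] and Burkholder. A formula close to ours appears in [11], which relates a single convex function controlling a quadratic form to the UMD property. Scalar bilinear problems are a standard test of Euclidean step sizes [3]. We place such problems on segments where the entropies are too flat.

Our results have two limitations. First, the lower bounds are worst-case statements over $g$ and $l^*$ for the stated iterations. They do not cover adaptive step sizes or regularizers that mix the variables. Second, the optimal entropies may depend on $N$, and their proximal steps need not be cheap.

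### 1.3 Paper Organization

Section 2 defines $\Gamma_N$ and gives tools for estimating it. Section 3 states the assumptions, constructs the hard problems and constructs the optimal entropies. Section 4 proves the main theorems. Section 5 treats couplings related to the two applications in [19]. The appendix contains an extremal example.

## 2 Notation and preliminary facts

### 2.1 Basic and Bregman divergence notation

Derivatives are taken in the Gâteaux sense, $B_{\mathcal X}$ is the closed unit ball of $\mathcal X$, and $r'=r/(r-1)$. We write $w=(x,\mu)$, $\bar w_N=\frac1N\sum_{k=1}^Nw_k$ and
$$D(w,w')=D_p(x,x')+D_d(\mu,\mu'),\qquad M(w,w')=\langle T(x-x'),\mu-\mu'\rangle.$$
For a segment $[x,x+u]\subset\operatorname{int}\operatorname{dom}\phi_p$, put
$$\sigma_p(x,u):=\langle\nabla\phi_p(x+u)-\nabla\phi_p(x),u\rangle=D_p(x+u,x)+D_p(x,x+u).$$
This number does not depend on the orientation of the segment. Define $\sigma_d$ in the same way. For points in the interior of the domain,
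$$|\langle\nabla\phi_p(y)-\nabla\phi_p(y'),u\rangle|\le\sigma_p(x,u)\quad\text{if }y,y'\in[x,x+u],\tag{2}$$
$$\sigma_p(x,u)\le D_p(x+2u,x),\tag{3}$$
$$D_p(x,x')\ge\phi_p(x)+\phi_p(x')-2\phi_p\big(\tfrac{x+x'}2\big).\tag{4}$$
Inequality (2) is monotonicity of the derivative along the segment. The slack in (3) is $D_p(x+2u,x+u)+D_p(x+u,x)$, and the slack in (4) is $2D_p(\frac{x+x'}2,x')$.

### 2.2 Probabilistic notation and preliminaries

All martingales live on finite probability spaces and may have a random initial value. The symbols $\varepsilon_1,\varepsilon_2,\dots$ denote independent uniform signs. Hölder's inequality and the fourth moment give $\mathbb E|\varepsilon_1+\dots+\varepsilon_n|\ge\sqrt{n/3}$.

**Definition 2.1.** The *increment law* of a martingale $(\xi_0,\dots,\xi_N)$ is $\frac1N\sum_{k=1}^N\operatorname{law}(\xi_k-\xi_{k-1})$. For a bounded convex set $K$, let $\mathcal I_N(K)$ be the set of increment laws of $K$-valued martingales. Set
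$$\Gamma_N(K_p,K_d):=\sup\{\mathbb E|\langle TU,V\rangle|:\ \operatorname{law}U\in\mathcal I_N(K_p),\ \operatorname{law}V\in\mathcal I_N(K_d)\}.$$

The set $\mathcal I_N(K)$ is convex, because a random choice between two martingales can be made at time $0$. In each of its arguments, $\Gamma_N$ is monotone, translation invariant and positively homogeneous. Also $\Gamma_N\le\|T\|\operatorname{diam}K_p\operatorname{diam}K_d$.

**Lemma 2.2.** *We have $\Gamma_N(K_p,K'+K'')\le\Gamma_N(K_p,K')+\Gamma_N(K_p,K'')$, and likewise in the first argument. In particular, $\Gamma_N(K_p+\rho B_{\mathcal X_p},K_d+\rho B_{\mathcal X_d})\to\Gamma_N(K_p,K_d)$ as $\rho\downarrow0$.*

*Proof.* Write the terminal value of a martingale in $K'+K''$ as a sum of points of $K'$ and $K''$, and take conditional expectations. This splits it into a martingale in $K'$ and one in $K''$. Their joint increment law is the law of a pair $(V',V'')$ whose sum is distributed as $V$. Given $(U,V)$, sample $(V',V'')$ conditionally on $V'+V''=V$ and use the triangle inequality. The last assertion follows from the diameter bound. ∎

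**Lemma 2.3.** *Let $\operatorname{law}U\in\mathcal I_N(K)$.*

1. *If $K$ lies in a Hilbert ball of radius $R$, then $\mathbb E\|U\|^2\le R^2/N$.*
2. *If $K$ is the convex hull of $n$ points of norm at most $1$, then $\mathbb E\|U\|^2\le2\log(n)/N$.*
3. *For $2\le q<\infty$ and the duality pairing, $\Gamma_N(B_{L^{q'}},B_{L^q})\le3\sqrt q\,N^{-1/2-1/q}$.*

*Proof.* Item 1 follows from orthogonality of the increments.

For item 2, lift the terminal value to the simplex of $\mathbb R^n$ and take conditional expectations. The expected Kullback-Leibler divergences between consecutive terms sum to at most $\log n$. Pinsker's inequality gives the claim.

For item 3, suppose a convex function $\psi:K\to[0,1]$ satisfies $\frac12\psi(y+h)+\frac12\psi(y-h)-\psi(y)\ge c\|h\|^s$. Jensen's inequality gives $\mathbb E\psi(\frac{\xi_k+\xi_{k-1}}2)\ge\mathbb E\psi(\xi_{k-1})$, so
$$\mathbb E\psi(\xi_k)-\mathbb E\psi(\xi_{k-1})\ge2^{1-s}c\,\mathbb E\|\xi_k-\xi_{k-1}\|^s.$$
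Hence $\mathbb E\|U\|^s\le2^{s-1}/(cN)$. The hypothesis holds in $L^{q'}$ with $\psi=\|\cdot\|^2$, $s=2$, $c=q'-1$. It holds in $L^q$ with $\psi=\|\cdot\|^q$, $s=q$, $c=1$. See [2] for both inequalities. By Cauchy-Schwarz, $\Gamma_N\le\sqrt{2q/N}\cdot2N^{-1/q}$. ∎

**Lemma 2.4.** *For all $u_1,\dots,u_N\in K_p-K_p$,*
$$\Gamma_N\ge\frac1{4N^{3/2}}\ \mathbb E\max_{\mu\in K_d}\sum_{i=1}^N\varepsilon_i\langle Tu_i,\mu\rangle.$$
*The same holds with the primal and dual roles exchanged.*

*Proof.* Let $\zeta_k=\mathbb P(\sum_{i\le N}\varepsilon_i>0\mid\varepsilon_1,\dots,\varepsilon_k)$, and let $Z$ have the increment law of $\zeta$. Then
$$\mathbb E|Z|\ge\frac1N\sum_k\mathbb E[\varepsilon_k(\zeta_k-\zeta_{k-1})]=\frac1{2N}\mathbb E\Big|\sum_k\varepsilon_k\Big|\ge\frac1{4\sqrt N}.$$
Take $I$ uniform in $\{1,\dots,N\}$, with $I$, $Z$ and the signs independent. Choose $y_i$ with $y_i,y_i+u_i\in K_p$. Then $U=Zu_I$ has the increment law of the $K_p$-valued martingale $y_I+\zeta_ku_I$.

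Let $\eta_N$ be a maximizer in the statement, let $\eta_k=\mathbb E[\eta_N\mid\varepsilon_1,\dots,\varepsilon_k]$, and put $V=\eta_I-\eta_{I-1}$. Then
$$\mathbb E|\langle TU,V\rangle|\ge\frac{\mathbb E|Z|}N\sum_i\mathbb E\,\varepsilon_i\langle Tu_i,\eta_i-\eta_{i-1}\rangle=\frac{\mathbb E|Z|}N\,\mathbb E\sum_i\varepsilon_i\langle Tu_i,\eta_N\rangle.\qquad∎$$

## 3 Main assumptions and estimations

### 3.1 Main assumptions

Put $K_p^\circ=K_p\cap\operatorname{int}\operatorname{dom}\phi_p$, and define $K_d^\circ$ likewise. We use the following assumptions.

- **(S1)** The entropy $\phi_p$ is proper, convex and lower semicontinuous. It is differentiable on $\operatorname{int}\operatorname{dom}\phi_p$ and strictly convex on $K_p^\circ$, and $K_p\subset\overline{\operatorname{dom}\phi_p}$. The same holds for $\phi_d$.
- **(S2)** The initial point $w_0$ lies in $K_p^\circ\times K_d^\circ$.
- **(S3)** The step sizes are positive constants.

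Strict convexity serves to make the iterates unique. Under (S3) we absorb the step sizes into the entropies and take $\lambda_k=\nu_k=1$.

An *output rule* is any map sending $(w_0,\dots,w_N)$ to a point of $\mathcal X_p\times\mathcal X_d$. It may depend on everything except $g$ and $l^*$. The *worst-case gap* of a configuration and an output rule is the supremum of $\mathcal G(\text{output})$ over the problems for which $w_1,\dots,w_N$ exist in $K_p^\circ\times K_d^\circ$. We define $\mathcal E_N$ as the infimum of the worst-case gap over all configurations satisfying (S1)–(S3) and all output rules.

We do not assume (1). The next result explains what it means.

**Proposition 3.1.** *Let the convex entropies be differentiable on the interiors of their domains, and let $\Omega_p,\Omega_d$ be nonempty convex subsets of these interiors. Put $E_p=\operatorname{span}(\Omega_p-\Omega_p)$ and $E_d=\operatorname{span}(\Omega_d-\Omega_d)$. For $\lambda,\nu>0$, inequality (1) holds on $\Omega_p\times\Omega_d$ if and only if there are seminorms $|\cdot|_p$ on $E_p$ and $|\cdot|_d$ on $E_d$ such that, on these sets,*
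$$D_p(x,x')\ge\tfrac12|x-x'|_p^2,\qquad D_d(\mu,\mu')\ge\tfrac12|\mu-\mu'|_d^2,\qquad\sqrt{\lambda\nu}\,|\langle Tu,v\rangle|\le|u|_p|v|_d.$$

*Proof.* Sufficiency is Young's inequality. For necessity, rescale so that $\lambda=\nu=1$. For $u\in E_p$ let
$$m_p(u)=\inf\{\sigma_p(x,su)/s^2:\ s>0,\ [x,x+su]\subset\Omega_p\},$$
and define $m_d$ likewise. These functions are finite, even and 2-homogeneous. Moreover $D_p(x+u,x)=\int_0^1\sigma_p(x,su)\,\frac{ds}s\ge\frac12m_p(u)$, and similarly for $D_d$. We claim that
$$\langle Tu,v\rangle^2\le m_p(u)\,m_d(v).\tag{5}$$

We may assume $c=\langle Tu,v\rangle>0$. Fix $A>m_p(u)$ and $A'>m_d(v)$, and choose segments with $\sigma_p(x,su)\le s^2A$ and $\sigma_d(\mu,tv)\le t^2A'$. Cut the first segment into $i$ equal pieces. The values of $\sigma_p$ on the pieces sum to $\sigma_p(x,su)/i$, so one of them is at most $(s/i)^2A$. Cut the second segment into $j$ pieces in the same way. Adding (1) for the two orders of the endpoints of the selected pieces gives
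$$2c\,(s/i)(t/j)\le(s/i)^2A+(t/j)^2A'.$$
Thus $2c\le\theta A+A'/\theta$ for a dense set of $\theta>0$. This gives $c^2\le AA'$ and proves (5).

Now define
$$|u|_p=\sup\{|\langle Tu,v\rangle|:m_d(v)\le1\},\qquad|v|_d=\sup\{|\langle Tu,v\rangle|:|u|_p\le1\}.$$
By (5), $|u|_p^2\le m_p(u)$. By homogeneity, $|\langle Tu,v\rangle|\le|u|_p\sqrt{m_d(v)}$, where the case $m_d(v)=0$ follows from (5). Hence $|v|_d^2\le m_d(v)$ and $|\langle Tu,v\rangle|\le|u|_p|v|_d$. ∎

Thus (1) is the hypothesis of [5] for seminorms that may differ from the ambient norms. When relatively smooth terms with constants $L_p,L_d$ are present, the proposition applies with $1/\lambda-L_p$ and $1/\nu-L_d$ in place of $1/\lambda$ and $1/\nu$, provided these are positive.

### 3.2 Main estimations

The first three lemmas give the lower bounds. Entropies with a large range make the iterates slow, and entropies with flat segments make them cycle. Martingales show that one of the two must happen.

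**Lemma 3.2 (Slow motion).** *Assume (S1)–(S3), and let some output rule have worst-case gap $\omega<\infty$ after $N$ iterations. Then $D_p(\frac{x_0+z}2,x_0)\le N\omega$ for every $z\in K_p$. The same holds for $D_d$.*

*Proof.* Let $z\ne x_0$. For $t\in[0,1)$ the point $x(t)=x_0+t(z-x_0)$ lies in $K_p^\circ$. The function $F(t)=D_p(x(t),x_0)$ is strictly convex and $C^1$, with $F(0)=F'(0)=0$. Put $\alpha=F'(1/2)/N$.

For $r\in[1/2,1)$, let $l^*$ be the indicator of $\{\mu_0\}$. Set $g(x(t))=-\alpha t-\langle Tx(t),\mu_0\rangle$ for $t\in[0,r]$, and $g=+\infty$ elsewhere. For $k\le N$ the iterates are $\mu_k=\mu_0$ and $x_k=x(t_k)$, where $F'(t_k)=k\alpha$ and $t_k\le1/2$. They do not depend on $r$, and so neither does the output.

The output has a finite gap when $r=1/2$, so it equals $(x(t),\mu_0)$ for some $t\le1/2$. For general $r$ its gap is $\alpha(r-t)$. Letting $r\to1$ gives $\omega\ge\alpha/2$. Hence $F(1/2)\le F'(1/2)/2\le N\omega$. The dual case is the same, with $g$ the indicator of $\{x_0\}$. ∎

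We next define a family of scalar problems. Take segments $[x,x+u]\subset K_p^\circ$ and $[\mu,\mu+v]\subset K_d^\circ$ with $c:=\langle Tu,v\rangle>0$, and take $a,b\in(0,1)$. The difference $\langle T(x+su),\mu+tv\rangle-cst$ is affine in $(s,t)$. We can therefore choose $g$ and $l^*$ affine on the segments, and infinite elsewhere, so that
$$\mathcal L(x+su,\mu+tv)=c(s-a)(t-b),\qquad s,t\in[0,1].$$
Call this problem $\mathscr P_{a,b}$. Its gap satisfies
$$\mathcal G(x+su,\mu+tv)\ge c\,|s-a|\min(b,1-b).\tag{6}$$
For $k\ge1$ its iterates have the form $x_k=x+s_ku$ and $\mu_k=\mu+t_kv$. The numbers $s_{k+1}$ and $t_{k+1}$ minimize over $[0,1]$ convex functions with respective derivatives
$$\begin{aligned}P_k(s)&=\langle Tu,\mu_k-\mu\rangle-cb+\langle\delta_k,u\rangle+\lambda_k^{-1}\langle\nabla\phi_p(x+su)-\nabla\phi_p(x_k),u\rangle,\\Q_k(t)&=ca-\langle T(2x_{k+1}-x_k-x),v\rangle+\nu_k^{-1}\langle\nabla\phi_d(\mu+tv)-\nabla\phi_d(\mu_k),v\rangle.\end{aligned}$$
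Abbreviate $\sigma_p=\sigma_p(x,u)$ and $\sigma_d=\sigma_d(\mu,v)$. By (2), for $k\ge1$,
$$|P_k(s)-c(t_k-b)-\langle\delta_k,u\rangle|\le\frac{\sigma_p}{\lambda_k},\qquad|Q_k(t)-c(a-2s_{k+1}+s_k)|\le\frac{\sigma_d}{\nu_k}.\tag{7}$$

**Lemma 3.3 (Cycling).** *Assume (S1)–(S3), and suppose $\sigma_p,\sigma_d<c/5$. Then there are $b\in\{\frac25,\frac35\}$ and distinct $a_1,a_2\in\{\frac15,\frac25,\frac35,\frac45\}$ such that $\mathscr P_{a_1,b}$ and $\mathscr P_{a_2,b}$ generate the same iterates. From $k=2$ on, $(s_k,t_k)$ alternates between $(0,0)$ and $(1,1)$. For every $N$, every output rule has gap at least $c/25$ on one of the two problems.*

*Proof.* The function $P_0+cb$ does not depend on $a$ or $b$, and its range is an interval of length $\sigma_p<c/5$. This interval lies strictly above $2c/5$ or strictly below $3c/5$. Choose $b=2/5$ in the first case and $b=3/5$ otherwise. Then $P_0$ has constant sign, so $s_1\in\{0,1\}$ independently of $a$.

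The function $ca-Q_0$ is now independent of $a$, and its range has length $\sigma_d<c/5$. If this range lies strictly above $2c/5$, take $(a_1,a_2)=(\frac15,\frac25)$, which gives $t_1=1$ for both problems. Otherwise it lies strictly below $3c/5$, and $(a_1,a_2)=(\frac35,\frac45)$ gives $t_1=0$ for both.

Suppose $k\ge1$ and $t_k\in\{0,1\}$. By (7), $P_k$ has the sign of $t_k-b$, so $s_{k+1}=1-t_k$. The number $2s_{k+1}-s_k$ is at least $1$ if $s_{k+1}=1$, and at most $0$ if $s_{k+1}=0$. Hence (7) gives $t_{k+1}=s_{k+1}$. This proves the claims about the iterates.

By (6), the two gaps at any point sum to at least $c\cdot\frac15\cdot\frac25$. ∎

**Lemma 3.4.** *Assume (S1) and (S2). Suppose that $D_p(\frac{x_0+z}2,x_0)\le R$ for all $z\in K_p$, and likewise for $D_d$. Suppose also that, for some $C,\eta\ge0$ and all segments in $K_p^\circ$ and $K_d^\circ$,*
$$|\langle Tu,v\rangle|\le C\big(\sigma_p(x,u)+\sigma_d(\mu,v)\big)+\eta.\tag{8}$$
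*Then $\Gamma_N\le32CR/N+16\eta$.*

*Proof.* Let $A_p(u)$ be the infimum of $\sigma_p(x,u/4)$ over segments $[x,x+u/4]\subset K_p^\circ$, and define $A_d$ likewise. Given a martingale $\xi$ in $K_p$, the martingale $\xi'_k=(x_0+\xi_k)/2$ lies in $K_p^\circ$. By (3), $A_p(\xi_k-\xi_{k-1})\le D_p(\xi'_k,\xi'_{k-1})$. The martingale property gives
$$\sum_{k=1}^N\mathbb ED_p(\xi'_k,\xi'_{k-1})=\mathbb ED_p(\xi'_N,x_0)-\mathbb ED_p(\xi'_0,x_0)\le R.$$
So $\mathbb EA_p(U)\le R/N$ and $\mathbb EA_d(V)\le R/N$ for every pair in Definition 2.1. By (8), $|\langle TU,V\rangle|/16\le C(A_p(U)+A_d(V))+\eta$. Take expectations. ∎

The next three lemmas give the upper bounds. The first is the energy estimate of [5, 19], with an additive slack in the coupling condition.

**Lemma 3.5.** *Let $\phi_p,\phi_d$ be continuous, strictly convex and differentiable on the whole spaces, and let $\lambda_k=\nu_k=1$. Let $w_0$ minimize $\phi(w)=\phi_p(x)+\phi_d(\mu)$ over $K_p\times K_d$, and let $R$ be the oscillation of $\phi$ on this set. Suppose $|M|\le D+\eta$ on this set. Then the iterates exist for every problem, and*
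$$\mathcal G(\bar w_N)\le\frac{2R}N+3\eta+\frac1N\sum_{k<N}\sup_{u\in K_p-K_p}\langle\delta_k,u\rangle.$$

*Proof.* The iterates exist by weak compactness and are unique by strict convexity. Put $H=D-M$ and fix $w\in\operatorname{dom}g\times\operatorname{dom}l^*$. The optimality conditions and the three-point identity give
$$\begin{aligned}\mathcal L(x_{k+1},\mu)-\mathcal L(x,\mu_{k+1})\le{}&D(w,w_k)-D(w,w_{k+1})-D(w_{k+1},w_k)+\langle\delta_k,x-x_{k+1}\rangle\\&+\langle T(x_{k+1}-x),\mu-\mu_k\rangle+\langle T(2x_{k+1}-x_k-x),\mu_{k+1}-\mu\rangle\\={}&H(w,w_k)-H(w,w_{k+1})-H(w_{k+1},w_k)+\langle\delta_k,x-x_{k+1}\rangle.\end{aligned}$$
We have $H\ge-\eta$. By the choice of $w_0$, we also have $H(w,w_0)\le2D(w,w_0)+\eta\le2R+\eta$. Sum over $k<N$, then use Jensen's inequality and $N+2\le3N$. ∎

**Lemma 3.6 (Splitting the coupling).** *Let $C_p,C_d$ be nonempty bounded convex sets. There are bounded nonnegative functions $a$ on $C_p-C_p$ and $b$ on $C_d-C_d$ such that $|\langle Tu,v\rangle|\le a(u)+b(v)$ and*
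$$\sup_{P\in\mathcal I_N(C_p)}\int a\,dP+\sup_{Q\in\mathcal I_N(C_d)}\int b\,dQ\le\Gamma_N(C_p,C_d).$$

*Proof.* Let $m$ be the supremum of $|\langle Tu,v\rangle|$ on these sets. Let $\mathcal F$ be the set of pairs of $[0,m]$-valued functions with $|\langle Tu,v\rangle|\le a(u)+b(v)$. It is convex, and it is compact for pointwise convergence.

The map $\int a\,dP+\int b\,dQ$ is affine in $(P,Q)$. It is affine and continuous in $(a,b)$, because the measures have finite support. The minimax theorem for such maps, with one compact factor [6], allows us to exchange $\min_{\mathcal F}$ and $\sup_{P,Q}$. It thus suffices to treat fixed $P$ and $Q$.

Maximize $\sum\pi(u,v)|\langle Tu,v\rangle|$ over $\pi\ge0$ with marginals at most $P$ and $Q$. Any such $\pi$ can be completed to a coupling, so the value is at most $\Gamma_N(C_p,C_d)$. Linear programming duality gives nonnegative feasible $a,b$ on the two supports, with $\int a\,dP+\int b\,dQ$ equal to this value. Truncate them at $m$, and set them equal to $m$ off the supports. The resulting pair belongs to $\mathcal F$. ∎

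**Lemma 3.7 (Construction of an entropy).** *Let $K$ be a nonempty bounded closed convex subset of a reflexive space $\mathcal X$, and let $C=K+\rho B_{\mathcal X}$ with $\rho>0$. Let $a\ge0$ be bounded on $C-C$, and let $\alpha>0$ satisfy $\int a\,dP\le\alpha$ for all $P\in\mathcal I_N(C)$. Put $\bar a(h)=\frac12(a(h)+a(-h))$. Then there is a continuous, strictly convex, differentiable $\phi:\mathcal X\to\mathbb R$ with oscillation at most $\frac92N\alpha$ on $K$ and*
$$D_\phi(x,x')\ge4\bar a\big(\tfrac{x-x'}2\big)-17\alpha\qquad(x,x'\in K).$$

*Proof. Step 1: martingales of arbitrary length.* Consider dyadic martingales $\xi_k=\xi_{k-1}+\varepsilon_kh_k$ in $C$, where $\xi_0$ is deterministic and $h_k$ depends on $\varepsilon_1,\dots,\varepsilon_{k-1}$. Define the *gain* of such a martingale as $\mathbb E\sum_k(\bar a(h_k)-4\alpha)_+$. Let $S_n<\infty$ be the supremum of the gain over martingales of length at most $n$. We claim that $S_n\le2N\alpha$.

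Call step $k$ *heavy* if $\bar a(h_k)>4\alpha$. This is known at time $k-1$. Let $m=\lceil N/2\rceil$. For $i\le m$, let $\tau_i^-$ and $\tau_i$ be the times just before and just after the $i$th heavy step. If that step does not exist, let both be the terminal time.

These are ordered stopping times. Hence $\xi_{\tau_1^-},\xi_{\tau_1},\dots,\xi_{\tau_m^-},\xi_{\tau_m}$ is a martingale in $C$ with $2m-1\le N$ steps. Pad it to $N$ steps. Since $a\ge0$, the hypothesis shows that the sum of $\bar a(h_k)$ over the first $m$ heavy steps, or all of them if there are fewer, has expectation at most $N\alpha$.

By Markov's inequality, the $m$th heavy step exists with probability at most $N\alpha/(4\alpha m)\le1/2$. After that step, the conditional remaining gain is at most $S_n$. Therefore $S_n\le N\alpha+S_n/2$, which proves the claim.

*Step 2: a convex function.* For $x\in C$, let $-\psi(x)$ be the supremum of the gain over dyadic martingales of any finite length starting at $x$. Then $-2N\alpha\le\psi\le0$. Joining two martingales by a first step $\pm h$ gives
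$$\tfrac12\psi(x+h)+\tfrac12\psi(x-h)-\psi(x)\ge(\bar a(h)-4\alpha)_+\qquad(x\pm h\in C).\tag{9}$$
A bounded midpoint convex function is convex. Since $\psi$ is convex and bounded on $K+\rho B_{\mathcal X}$, it is Lipschitz on $K$.

*Step 3: smoothing.* Every reflexive space has an equivalent norm that is smooth and strictly convex [1]. Using this norm, put
$$\psi_r(x)=\min_{y\in K}\Big\{\psi(y)+\frac{\|x-y\|^2}{2r}\Big\}+r\|x\|^2.$$
The minimum is attained. As a function of $x$ it is convex and continuous. At each point it is touched from above by a differentiable function, so it is differentiable. Thus $\psi_r$ is continuous, strictly convex and differentiable.

Since $\psi$ is Lipschitz on the bounded set $K$, we have $\psi_r\to\psi$ uniformly on $K$ as $r\downarrow0$. Choose $r$ with $|\psi_r-\psi|\le\alpha/8$ on $K$, and let $\phi=2\psi_r$. Its oscillation on $K$ is at most $4N\alpha+\alpha/2$. By (4) and (9), with $h=(x-x')/2$, we get $D_\phi(x,x')\ge4(\bar a(h)-4\alpha)-\alpha$. ∎

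## 4 Convergence Analysis

### 4.1 The Best Rate with Constant Step Sizes

**Theorem 4.1.** *Under (H1), for every $N\ge1$,*
$$\Gamma_N/560\le\mathcal E_N\le60\,\Gamma_N.$$
*More precisely, for each $\gamma>\Gamma_N$ there are entropies with full domain and an initial point such that Algorithm 1 with unit step sizes is well defined and satisfies $\mathcal G(\bar w_N)\le60\gamma$ on every problem.*

*Proof.* Fix a configuration satisfying (S1)–(S3) and an output rule with worst-case gap $\omega<\infty$. Any two segments with $\langle Tu,v\rangle\ne0$ can be oriented so that $\langle Tu,v\rangle>0$. Lemma 3.3 therefore gives
$$|\langle Tu,v\rangle|\le\max(5\sigma_p,\,5\sigma_d,\,25\omega).$$
So (8) holds with $C=5$ and $\eta=25\omega$. By Lemma 3.2 we may take $R=N\omega$ in Lemma 3.4. This yields $\Gamma_N\le160\omega+400\omega$.

For the upper bound, use Lemma 2.2 to choose $\rho>0$ such that $C_p=K_p+\rho B_{\mathcal X_p}$ and $C_d=K_d+\rho B_{\mathcal X_d}$ satisfy $\Gamma_N(C_p,C_d)<\gamma$. Take $a,b$ from Lemma 3.6. Choose positive upper bounds $\alpha,\beta$ for the two suprema in that lemma, with $\alpha+\beta=\gamma$. Apply Lemma 3.7 to $(a,\alpha)$ and to $(b,\beta)$ to obtain $\phi_p$ and $\phi_d$. On $K_p\times K_d$,
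$$|M(w,w')|\le4\bar a\big(\tfrac{x-x'}2\big)+4\bar b\big(\tfrac{\mu-\mu'}2\big)\le D(w,w')+17\gamma.$$
Lemma 3.5, with $R\le\frac92N\gamma$, gives $\mathcal G(\bar w_N)\le9\gamma+51\gamma$. ∎

### 4.2 Nondecreasing Step Sizes and Other Schemes

The ergodic theorem of [19] allows nondecreasing step sizes and, on bounded domains, summable unbiased errors. A single error suffices to extend the lower bound to this setting.

Let $j=\lfloor N/2\rfloor$. Call an error sequence *admissible* if $\delta_k=0$ for $k\ne j$ and $\delta_j=\varepsilon_1T^*v$ for some deterministic $v\in K_d-K_d$. Define $\mathcal E'_N$ by taking the supremum of $\mathbb E\,\mathcal G(\bar w_N)$ over problems and admissible errors for which the iterates are defined, and then the infimum over (S1), (S2) and positive nondecreasing sequences $(\lambda_k),(\nu_k)$.

**Theorem 4.2.** *Under (H1), for every $N\ge2$, we have $\Gamma_N/768\le\mathcal E'_N\le64\,\Gamma_N$.*

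*Proof.* Fix a configuration whose supremum is $\omega<\infty$. Rescale the entropies and step sizes so that $\lambda_j=\nu_j=1$.

First run the problem of Lemma 3.2 without errors. For $k\le j+1$ we have $F'(t_k)=\alpha\sum_{i<k}\lambda_i\le N\alpha$, so $t_k\le1/2$. These are at least half of the iterates. The ergodic gap is therefore at least $\alpha(r-\frac12)/2$. Letting $r\to1$ gives $\omega\ge\alpha/4$, and hence $F(1/2)\le2N\omega$. The dual case is the same.

Next take segments with $\sigma_p,\sigma_d<c/8$, and run $\mathscr P_{1/8,1/2}$ with $\delta_j=\varepsilon_1T^*v$. We have $\langle\delta_j,u\rangle=\varepsilon_1c$, and $\lambda_k,\nu_k\ge1$ for $k\ge j$. By (7), $P_j$ has the sign of $\varepsilon_1$. So $s_{j+1}$ is uniform on $\{0,1\}$. Again by (7), $t_k=s_k$ and $s_{k+1}=1-s_k$ for $k\ge j+1$. Thus
$$\mathbb E\,\frac1N\sum_{k=1}^Ns_k\ge\frac{N-j}{2N}\ge\frac14,$$
and (6) gives $\omega\ge c/16$.

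Hence Lemma 3.4 applies with $C=8$, $R=2N\omega$ and $\eta=16\omega$. It gives $\Gamma_N\le768\omega$.

For the upper bound, consider martingales that jump once from the midpoint of a segment to its endpoints. Coupling the two jumps shows that $|\langle Tu,v\rangle|\le4N\Gamma_N$ for $u\in K_p-K_p$ and $v\in K_d-K_d$. The error term in Lemma 3.5 is therefore at most $4\Gamma_N$. Now use the entropies of Theorem 4.1. ∎

The constant-step lower bound does not depend on the particular extrapolation in Algorithm 1. A *scheme with memory $m$* computes primal and dual points in a prescribed order. Each primal point minimizes
$$g(x)+\langle Tx,\tilde\mu\rangle+D_p(x,y),$$
where $y$ is one of the $m$ latest primal points and $\tilde\mu$ is an affine combination of the $m$ latest dual points. Dual points are computed symmetrically. Missing early points are replaced by the initial ones. At each step, the position of $y$ and the coefficients of $\tilde\mu$ are prescribed in advance from a list of at most $m$ choices. Examples are Algorithm 1 with any fixed extrapolation parameter and the composite form of mirror prox [14].

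**Proposition 4.3.** *Assume (S1)–(S3). After $N$ primal and $N$ dual steps of a scheme with memory $m$, every output rule has worst-case gap at least $c_m\Gamma_N$, where $c_m>0$ depends only on $m$.*

*Proof.* Lemma 3.2 holds with the same proof, since now $F'(t_k)\le k\alpha$.

Consider $\mathscr P_{a,b}$. As long as all computed points are endpoints, $(y,\tilde\mu)$ belongs to a set of at most $n=m3^{m+1}$ pairs that does not depend on $a,b$. For each pair, the derivative of the primal subproblem is $c(\theta(s)-b)$, where $\theta$ is independent of $a,b$ and ranges over an interval of length $\sigma_p/c$.

Divide $[\frac14,\frac34]$ into $2n+1$ closed intervals of length $h=1/(4n+2)$. Suppose $\sigma_p,\sigma_d<ch$. Each range of $\theta$ meets at most two of these intervals, so some interval misses all the ranges. Choose $b$ in it. The dual subproblems give such an interval for $a$, and we take its endpoints as $a_1,a_2$.

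By induction, the two problems generate the same sequence of endpoints. By (6), the worst-case gap is at least $ch/8$. Thus (8) holds with $C=1/h$ and $\eta=8\omega/h$, and Lemma 3.4 completes the proof. ∎

### 4.3 The Identity Coupling

Let $\mathcal X\neq\{0\}$ be reflexive. Take $\mathcal X_p=\mathcal X$, $\mathcal X_d=\mathcal X^*$ and $T=\mathrm{Id}$, so that the primal problem is to minimize $g+l$. Let $\mathrm{BM}(\mathcal X)\in[1,\infty]$ be the Banach-Mazur distance from $\mathcal X$ to a Hilbert space.

**Theorem 4.4.** *Let $K_p,K_d$ be the unit balls.*

1. *For an absolute constant $c_0>0$,*
$$c_0\sqrt{\mathrm{BM}(\mathcal X)}\le\sup_NN\mathcal E_N\le60\,\mathrm{BM}(\mathcal X).$$
*In particular, $\mathcal E_N=O(1/N)$ if and only if $\mathcal X$ is isomorphic to a Hilbert space. Each bound is attained, up to an absolute factor, by spaces with arbitrarily large finite $\mathrm{BM}(\mathcal X)$.*
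2. *If $\mathcal X$ is an infinite-dimensional $L^r$ space, $1<r<\infty$, and $q=\max(r,r')$, then*
$$\tfrac1{1120}N^{-1/2-1/q}\le\mathcal E_N\le180\sqrt q\,N^{-1/2-1/q}.$$

*Proof.* By Theorem 4.1 it suffices to estimate $\Gamma_N$.

For item 1, put $\kappa=\sup_NN\Gamma_N$. Suppose a Hilbert norm satisfies $|x|\le\|x\|\le\Delta|x|$. Then $K_p$ and $K_d$ lie in dual Hilbert balls of radii $1$ and $\Delta$. Lemma 2.3(1) and Cauchy-Schwarz give $\kappa\le\Delta$.

Conversely, suppose $\kappa<\infty$. Lemma 2.4 with $u_i=2y_i$ gives
$$\mathbb E\Big\|\sum_{i=1}^N\varepsilon_iy_i\Big\|\le2N^{3/2}\Gamma_N\le2\kappa\sqrt N\qquad(y_1,\dots,y_N\in B_{\mathcal X}).\tag{10}$$
Fix finitely many unit vectors $y_i$ and numbers $\theta_i\ge0$ with $\sum\theta_i^2=1$. Apply (10) with each $y_i$ repeated $n_i$ times, where $n_i/N\to\theta_i^2$. The central limit theorem gives $\mathbb E\|\sum\theta_iG_iy_i\|\le2\kappa$ for independent standard Gaussians $G_i$.

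Gaussian averages dominate Rademacher averages up to an absolute factor. By Kahane's inequality, the type 2 constant of $\mathcal X$ is therefore $O(\kappa)$. The same holds for $\mathcal X^*$, and the cotype 2 constant of $\mathcal X$ is at most the type 2 constant of $\mathcal X^*$. See [21] for these standard facts. Kwapień's theorem [12] bounds $\mathrm{BM}(\mathcal X)$ by the product of the type 2 and cotype 2 constants of $\mathcal X$. Hence $\mathrm{BM}(\mathcal X)=O(\kappa^2)$.

For $\mathcal X=\ell_n^1$, inequality (10) with $N=n$ and the basis vectors gives $\kappa\ge\sqrt n/2$, while $\mathrm{BM}(\mathcal X)\le\sqrt n$. Proposition A.1 gives the other extreme.

For item 2, the upper bound is Lemma 2.3(3). For the lower bound we may assume $r\le2$, since $\Gamma_N$ is symmetric in the two spaces. The first inequality in (10), applied to disjointly supported unit vectors, gives $\Gamma_N\ge\frac12N^{1/r-3/2}=\frac12N^{-1/2-1/q}$. ∎

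The entropies and step sizes in item 2 may depend on $N$. If they are fixed once and for all, even convergence fails for $r\ne2$.

**Corollary 4.5.** *Let $\mathcal X$ be reflexive and not isomorphic to a Hilbert space, and let $T=\mathrm{Id}$. Take any proper, convex, lower semicontinuous entropies that are differentiable and strictly convex on the interiors of their domains. Take any constant step sizes and any initial point in these interiors. Then there are $g$ and $l^*$, each affine on a segment and infinite elsewhere, for which Algorithm 1 enters a cycle of length two. The ergodic averages converge to a point that is not a saddle point.*

*Proof.* The entropies are continuous on the interiors of their domains. Choose closed balls $K_p,K_d$ of radius $\rho$, centered at $x_0,\mu_0$ and contained in these interiors, on which $D_p(\cdot,x_0)$ and $D_d(\cdot,\mu_0)$ are at most $1$.

Suppose no pair of segments in these balls satisfies the hypothesis of Lemma 3.3. Then (8) holds with $C=5$ and $\eta=0$. Lemma 3.4 gives $\rho^2\,\Gamma_N(B_{\mathcal X},B_{\mathcal X^*})\le160/N$ for all $N$. This contradicts Theorems 4.1 and 4.4.

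So Lemma 3.3 provides a cycling problem. Its averages converge to $s=t=1/2$, where the gap is positive by (6). ∎

The hypothesis on $\mathcal X$ is necessary. For an equivalent Hilbert norm, quadratic entropies satisfy Lemma 3.5 with $\eta=0$.

## 5 Applications

The lower bounds in this section concern guarantees that hold for all $g$ and $l^*$ with the given coupling and domains, as the guarantee of [19] does. They do not assert that the particular instances tested in [19] are slow.

### 5.1 Total Variation on the Simplex

The first application in [19] couples the simplex $K_p\subset\mathbb R^n$ with the box $K_d=[-\beta,\beta]^{n-1}$ through $(Tx)_i=x_{i+1}-x_i$.

**Proposition 5.1.** *For $n\ge2$ and $m=\min(N,\lfloor n/2\rfloor)$,*
$$\frac{\beta\sqrt m}{5N}\le\Gamma_N\le\frac{2\beta\sqrt n}N.$$

*Proof.* The upper bound follows from Lemma 2.3(1) and $\|T\|_{2\to2}\le2$.

For $j\le m$, let $u^j=e_{2j}-e_{2j-1}$. For $i\le m$, the coordinate $(Tu^j)_{2i-1}$ equals $2$ if $i=j$ and $0$ otherwise. Form a list of $N$ vectors in which each $u^j$ appears at least $\lfloor N/m\rfloor\ge N/(2m)$ times. The expectation in Lemma 2.4 is then at least $2\beta m\sqrt{N/(6m)}$, which gives the lower bound. ∎

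The best constant in an $O(1/N)$ guarantee for this coupling is thus of order $\beta\sqrt n$. Suitably scaled Euclidean entropies already attain it, by Lemma 3.5. No entropies make the dependence on $n$ logarithmic. For $N\le n/2$, none gives a worst-case gap of smaller order than $\beta/\sqrt N$.

### 5.2 Variational Problems with the Wasserstein Distance

Let $Y=2^{-J}\{0,\dots,2^J-1\}^m$ be a grid in $[0,1)^m$. Let $K_p$ be the set of probability vectors on $Y$, and let $K_d$ be the set of 1-Lipschitz functions on $Y$ that vanish at $0$. Take $T=\mathrm{Id}$.

By Kantorovich-Rubinstein duality, this class contains the minimization of $W_1(x,\theta)+g(x)$ over $x\in K_p$, for any $\theta\in K_p$. This is the Wasserstein problem of [19] with distance cost, direct observations and no entropic smoothing.

**Proposition 5.2.** *Let $m\ge3$. There is a constant $C_m$, independent of the grid, such that $\Gamma_N\le C_mN^{-1/2-1/m}$ for all $N$. If $N\le2^{(J-1)m}$, then also $\Gamma_N\ge\frac1{32}N^{-1/2-1/m}$.*

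*Proof.* For $\mu\in K_d$, let $\mu^j$ be constant on each half-open dyadic cube of side $2^{-j}$, equal there to the value of $\mu$ at the lowest corner. Then $\mu^0=0$, $\mu^J=\mu$ and $|\mu^j-\mu^{j-1}|\le\sqrt m\,2^{-j}$. Hence
$$K_d\subset\sum_{j=1}^J\sqrt m\,2^{-j}Q_j,$$
where $Q_j$ consists of the functions bounded by $1$ that are constant on the $n_j=2^{jm}$ cubes of side $2^{-j}$.

Summing the mass in each cube maps $K_p$ linearly into the unit ball of $\ell^{q'}_{n_j}$. The set $Q_j$ corresponds to a subset of $n_j^{1/q}$ times the unit ball of $\ell^q_{n_j}$. Put $z_j=n_j/N$. For every $q\ge2$, Lemma 2.3(3) gives
$$2^{-j}\,\Gamma_N(K_p,Q_j)\le3\sqrt q\,N^{-1/2-1/m}\,z_j^{1/q-1/m}.$$
Take $q=2$ when $z_j\le1$, and $q=2m$ when $z_j>1$. Since $m\ge3$, both resulting geometric series are bounded in terms of $m$ alone. Lemma 2.2 gives the upper bound.

For the lower bound, let $j\ge0$ be minimal with $2^{jm}\ge N$, and put $h=2^{-j-1}$. Then $h\ge2^{-J}$ and $h\ge N^{-1/m}/4$. Choose distinct lowest corners $y_1,\dots,y_N$ of cubes of side $2^{-j}$. Let $y_i'=y_i+he_1$, and let $u_i$ be the unit mass at $y_i'$ minus the unit mass at $y_i$.

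The function $\mu(y)=\max_{i:\,\varepsilon_i=1}(h-|y-y_i'|)_+$, with an empty maximum equal to $0$, belongs to $K_d$. It satisfies $\sum_i\varepsilon_i\langle u_i,\mu\rangle=h\,\#\{i:\varepsilon_i=1\}$. Lemma 2.4 gives $\Gamma_N\ge h/(8\sqrt N)$. ∎

By Theorem 4.1, the best grid-independent rate for this coupling is of order $N^{-1/2-1/m}$ when $m\ge3$. Grid-independent upper bounds for a different splitting of $W_1$, with Hilbert preconditioners, were obtained in [9].

## A Appendix

The following space is modelled on constructions, familiar in the local theory of Banach spaces, of spaces far from Euclidean space; see [21] for background. It shows that entropies can improve quadratically on the Hilbert bound of Theorem 4.4.

**Proposition A.1.** *If $n$ is a power of two, there is an $n$-dimensional space $\mathcal X$ with $\mathrm{BM}(\mathcal X)\ge\sqrt n$ and*
$$\sup_NN\,\Gamma_N(B_{\mathcal X},B_{\mathcal X^*})\le1+2n^{1/4}+2\log(2n).$$

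*Proof.* Let $W$ be an orthogonal matrix with entries $\pm n^{-1/2}$, and let $t=n^{1/4}$. Write $B_1,B_2$ for the unit balls of $\ell^1_n,\ell^2_n$. Define
$$B_{\mathcal X}=\operatorname{conv}(B_2\cup tB_1)\cap\{x:\ \|W^\top x\|_\infty\le1/t\}.$$
This ball contains every $te_i$ and lies in $B_2+tB_1$. Its polar contains every $tWe_i$ and lies in $B_2+tWB_1$.

We also have $|\langle tu,tWv\rangle|\le\|u\|_1\|v\|_1$. Lemma 2.2 splits $\Gamma_N$ into four terms. Items 1 and 2 of Lemma 2.3 bound them by $1/N$, $t/N$, $t/N$ and $2\log(2n)/N$.

Now suppose $|x|^2=x^\top Ax$ satisfies $|x|\le\|x\|_{\mathcal X}\le\Delta|x|$. Testing on the vectors $te_i$ gives $\operatorname{tr}A\le n/t^2$. Testing the dual inequality on the vectors $tWe_i$ gives $\operatorname{tr}A^{-1}\le n\Delta^2/t^2$. Since $\operatorname{tr}A\,\operatorname{tr}A^{-1}\ge n^2$, we obtain $\Delta\ge t^2=\sqrt n$. ∎
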